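# A SHORT PROOF OF GENERALIZATION BOUNDS FOR MESSAGE-PASSING GNNS ON DIRECTED GRAPHS WITH EDGE FEATURES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short proof of the generalization bounds of Anonymous (2027) for message-passing networks with global readout on directed graphs with vector-valued node and edge features. The proof follows one random path through an optimal matching of two unrolling trees. Along this path every aggregation becomes an expectation, and Lipschitz continuity at all depths reduces to a scalar recursion. One union bound, used with two choices of weights, then gives both the worst-case and the data-dependent bound. Hoeffding's inequality is the only imported result. The hypothesis class and the pseudo-metric are unchanged, and the conclusions are stronger. For $L$ layers and $n$ nodes, the Lipschitz constant has the optimal order $n^{L-1}$ in place of $n^{2(L-1)}$. The data-dependent bound becomes two-sided and loses its second-order term.

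## 1 INTRODUCTION

In many graph learning tasks, much of the information sits on the edges: a loan has a direction and an amount, and a chemical bond has a type and a length. Message-passing graph neural networks (GNNs) can use such data (Gilmer et al., 2017), and a global readout in each layer lets distant nodes interact (Barceló et al., 2020).

Anonymous (2027), henceforth *the source paper*, bounds the generalization gap of these networks through a covering number for a pseudo-metric $d_L$ on unrolling trees. Its main result has a worst-case form and a data-dependent form (Theorems 16 and 17 there; Theorems 12 and 15 are the case $L=1$).

The proof given there first transfers the network's computation to the tree. It bounds one update both at a single tree node and summed over the tree, counting how often each term recurs. It then compares $d_{L-1}$ on the updated graphs with $d_L$ on the inputs, and iterates with a new optimal matching at every depth. The statistical conclusions come from three imported results, due to Xu & Mannor (2012), Kawaguchi et al. (2022) and Vasileiou et al. (2024).

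We replace this argument by two observations.

1. **Sums are expectations.** A tree matching sends a uniformly random child to a uniformly random child. Along a random path, each sum in the network therefore multiplies the expected discrepancy between two graphs by at most $n$, and each $K$-Lipschitz map multiplies it by at most $K$. One matching serves all layers, and the network is evaluated only on the original graphs.
2. **Over-represented cells are occupied.** The total variation distance between the empirical and true cell probabilities is attained on the cells that the sample over-represents. Each of these contains a sample point. A union bound that favors small sets of cells is thus automatically data-dependent.

The complete proof consists of Lemma 4, Proposition 5 and the auxiliary Lemmas 10 and 11, followed by the deductions of Theorem 8 and Corollary 9. It uses no result of the source paper.

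**Related Work** The architecture class, the pseudo-metric and the target theorem are taken from the source paper, whose proof is the only earlier one we know. Lipschitz bounds for tree-based distances appear in Chuang & Jegelka (2022), and Vasileiou et al. (2024) combine such bounds with covering numbers. We keep this overall plan.

Our first observation adapts an idea of Chen et al. (2023). They describe the Weisfeiler–Lehman distance of Chen et al. (2022) by couplings of random walks and relate it to Lipschitz continuity of message passing. Brugère et al. (2023) allow costs at several times of the walk. In those works the graph determines the transition probabilities. Here the walk is uniform on all nodes and the graph enters only through the cost, so neighborhood sums and global sums obey the same rule. Lemma 18 of the source paper already notes that the global term can be evaluated at different places in the tree. Our smaller constant comes from evaluating it one level deeper.

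On the statistical side, averaging the loss over cells is the argument of Xu & Mannor (2012). With equal weights, our union bound is the textbook argument for the Bretagnolle–Huber–Carol inequality (van der Vaart & Wellner, 1996, Proposition A.6.6). Unequal weights are the standard Occam device (Shalev-Shwartz & Ben-David, 2014, Chapter 7). Kawaguchi et al. (2022) control the unoccupied cells through the occupied ones, using multinomial inequalities developed for that purpose. Our second observation is a direct form of their idea. Cohen et al. (2020, Theorem 2.1) use Rademacher complexity to obtain an empirical total variation bound that does not depend on the number of cells at all. We claim no new rate for that problem.

## 2 PRELIMINARIES

**Notation** Throughout, $[n]=\{1,\dots,n\}$, norms are Euclidean, and $\mathcal C(U,d,r)$ is the least number of closed $d$-balls of radius $r$ that cover $U$. When two graphs $g,g'$ are compared, a prime marks quantities computed from $g'$.

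**Domain of graphs** A graph $g\in\mathcal G_n$ has nodes $[n]$, node features $h_u\in[-M,M]^d$ and edge features $e_{v,u}\in[-M,M]^{d'}$. Here $e_{v,u}$ belongs to the edge from $v$ to $u$, and equals $\mathbf 0$ if that edge is absent. We identify $\mathcal G_n$ with $[-M,M]^p$, where $p=nd+n^2d'$.

**Graph neural networks** Put $h^{(0)}_u=h_u$ and $x^{(l)}_{u,v}=(h_u^{(l)},e_{v,u},h_v^{(l)})$. For $l=0,\dots,L-1$, the network computes

$$h_u^{(l+1)}=\rho\Bigg(h_u^{(l)},\ \sum_{v\in[n]}\phi\big(x^{(l)}_{u,v}\big),\ \sum_{j\in[n]}\alpha\Big(h_j^{(l)},\sum_{v\in[n]}\psi\big(x^{(l)}_{j,v}\big)\Big)\Bigg).\tag{1}$$

Its output is $f(g)=\tau\big(\frac1n\sum_u h_u^{(L)}\big)$. The maps $\rho,\phi,\alpha,\psi$ and their dimensions may vary with the layer.

For $K\ge1$, the class $\mathcal H_{L,K}$ consists of the networks in which these maps and $\tau$ are $K$-Lipschitz and $\phi(\cdot,\mathbf 0,\cdot)=\psi(\cdot,\mathbf 0,\cdot)=\mathbf 0$. By the last condition, the sums over $v$ in (1) equal the usual sums over in-neighbors.

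**Supervised learning** For learning we take real outputs, labels in $\mathcal Y\subseteq[0,1]$, and the loss $\ell(x,y)=\min(|x-y|,M_\ell)$ with $M_\ell>0$. Let $\mu$ be a Borel probability measure on $\mathcal Z=\mathcal G_n\times\mathcal Y$. Let $\mathcal S$ be an i.i.d. sample of size $k$ from $\mu$, with empirical measure $\hat\mu$. We write $\ell_{\exp}(f)$ and $\ell_{\rm emp}(f)$ for the means of $\ell(f(g),y)$ under $\mu$ and $\hat\mu$, and set

$$\zeta(f)=\sup_{(g,y)\in\mathcal Z}\ell(f(g),y)\le M_\ell.$$

A learning algorithm is any map $\mathcal A:\mathcal Z^k\to\mathcal H_{L,K}$, and $\mathcal A_{\mathcal S}$ is its output on $\mathcal S$.

## 3 GENERALIZATION BOUNDS FOR PERMUTATION-INVARIANT GNNS

This section recalls the pseudo-metric and states the Lipschitz, covering and generalization bounds in turn. Their proofs are in Appendix C.

### 3.1 The Pseudo-Metrics

All unrolling trees of the source paper have the same shape: there are $n$ roots, and each node above the last level has one child for every graph node. We name the tree nodes by words.

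**Definition 1.** For $0\le t\le L$, level $t$ of the unrolling tree $\mathcal T_L$ consists of the $n^{t+1}$ words $(u_0,\dots,u_t)\in[n]^{t+1}$. For $t\ge1$, such a word has an edge directed to its parent $(u_0,\dots,u_{t-1})$. A graph $g$ labels the tree by

$$\lambda_g(u_0)=(\mathbf 0,\mathbf 0,h_{u_0}),\qquad \lambda_g(u_0,\dots,u_t)=x^{(0)}_{u_{t-1},u_t}\quad(t\ge1).$$

**Definition 2** (Definition 4, Anonymous (2027))**.** For $g,g'\in\mathcal G_n$, let

$$d_L(g,g')=\min_\chi\sum_{w\in V(\mathcal T_L)}\big\|\lambda_g(w)-\lambda_{g'}(\chi(w))\big\|,\tag{2}$$

where $\chi$ ranges over the edge-preserving bijections, that is, the automorphisms of the directed graph $\mathcal T_L$.

We examine a minimizer along one random path.

**Definition 3.** Fix $g,g'$ and a minimizer $\chi$ in (2). Draw $(I_0,\dots,I_L)$ uniformly from $[n]^{L+1}$, and let $(J_0,\dots,J_L)$ be its image under $\chi$. For $f\in\mathcal H_{L,K}$, the *node discrepancy* (for $0\le t\le L$) and the *triple discrepancy* (for $1\le t\le L$) after $l$ layers are

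$$a_l(t)=\mathbb E\big\|h^{(l)}_{I_t}-h'^{(l)}_{J_t}\big\|,\qquad b_l(t)=\mathbb E\big\|x^{(l)}_{I_{t-1},I_t}-x'^{(l)}_{J_{t-1},J_t}\big\|.$$

### 3.2 Lipschitz Continuity

The global term in (1) is the same at every node. We may therefore estimate it at a level $s$ of our choice.

**Lemma 4.** *For $0\le l<L$ and all $s,t\in[L]$,*

$$a_{l+1}(t-1)\le 2nK^3\big(b_l(t)+n\,b_l(s)\big).$$

A triple consists of two node features and an edge feature that never changes. Lemma 4 thus yields a recursion for $b_l$, and iterating it gives the Lipschitz bound.

**Proposition 5.** *Let $c_*=4K^4(9nK^3)^{L-1}$. For all $f\in\mathcal H_{L,K}$ and $g,g'\in\mathcal G_n$,*

$$\|f(g)-f(g')\|\le c_*\,d_L(g,g').$$

The constant in the source paper is

$$c_0=4^L3^{L-1}K^{3L+1}n^{2(L-1)}=(4n/3)^{L-1}c_*\ \ge\ c_*.$$

**Remark 6.** For $n\ge2$, no constant below $\frac13K^{3L+1}n^{L-1}$ works in Proposition 5. The exponents of $n$ and $K$ in $c_*$ are therefore optimal.

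### 3.3 Covering Number

A grid on the feature cube shows that the covering numbers are finite and bounds them explicitly.

**Lemma 7.** *Let $N=n+n^2+\dots+n^{L+1}$. For every $r>0$,*

$$\mathcal C(\mathcal G_n,d_L,r)\le\big\lceil MN\sqrt{2d+d'}/r\big\rceil^p.$$

### 3.4 Generalization Bounds for Single- and Multi-Layer GNNs

Fix $\varepsilon>0$ and any $c\ge c_*$, and set

$$C=\mathcal C\Big(\mathcal G_n,d_L,\frac{\varepsilon}{2c}\Big)\cdot\mathcal C\Big(\mathcal Y,|\cdot|,\frac\varepsilon2\Big).\tag{3}$$

Minimal covers of the two factors give $C$ products of balls that cover $\mathcal Z$. These products are Borel sets, because $d_L$ is a minimum of finitely many continuous functions.

Fix any measurable partition $A_1,\dots,A_C$ of $\mathcal Z$ in which $A_i$ lies in the $i$-th product, allowing empty cells. For instance, assign each point to the first product that contains it. The occupied cells are indexed by

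$$\mathcal T_{\mathcal S}=\{i\in[C]:\hat\mu(A_i)>0\}.$$

**Theorem 8.** *Let $\delta\in(0,1)$. Each of the following holds with probability at least $1-\delta$, simultaneously for all $f\in\mathcal H_{L,K}$:*

$$|\ell_{\exp}(f)-\ell_{\rm emp}(f)|\le2\varepsilon+\zeta(f)\sqrt{\frac{C\ln2+\ln(1/\delta)}{2k}},\tag{4}$$

$$|\ell_{\exp}(f)-\ell_{\rm emp}(f)|\le2\varepsilon+\zeta(f)\sqrt{\frac{|\mathcal T_{\mathcal S}|\ln(2C)+\ln(1/\delta)}{2k}}.\tag{5}$$

The choice $c=c_0$ gives the main result of the source paper with its original constants.

**Corollary 9** (Theorems 12, 15, 16 and 17, Anonymous (2027))**.** *Let $\mathcal A$ be any learning algorithm, let $\varepsilon,\delta>0$, and define $C$ by (3) with $c=c_0$. Each of the following holds with probability at least $1-\delta$:*

$$|\ell_{\exp}(\mathcal A_{\mathcal S})-\ell_{\rm emp}(\mathcal A_{\mathcal S})|\le2\varepsilon+M_\ell\sqrt{\frac{2C\ln2+2\ln(1/\delta)}{k}},$$

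$$\ell_{\exp}(\mathcal A_{\mathcal S})\le\ell_{\rm emp}(\mathcal A_{\mathcal S})+2\varepsilon+\zeta(\mathcal A_{\mathcal S})\Bigg((\sqrt2+1)\sqrt{\frac{|\mathcal T_{\mathcal S}|\ln(2C/\delta)}{k}}+\frac{2|\mathcal T_{\mathcal S}|\ln(2C/\delta)}{k}\Bigg).$$

The explicit estimates of the source paper follow as well, using $\mathcal C(\mathcal Y,|\cdot|,\varepsilon/2)\le\lceil1/\varepsilon\rceil$. For $L=1$ we have $N\le2n^2$ and $n(2d+d')\le2p$, so Lemma 7 gives

$$C\le\lceil1/\varepsilon\rceil\big(16\sqrt2\,Mn^{3/2}\sqrt p\,K^4/\varepsilon+1\big)^p.$$

This recovers its Corollary 13. For any $L$, with $n\ge2$, $\varepsilon\le M$ and $c=c_*$, the inequality $N\le2n^{L+1}$ gives

$$\ln C\le p\Big[2L\ln n+(3L+1)\ln K+L\ln9+\ln\frac{2M\sqrt{2d+d'}}{\varepsilon}\Big]+\ln\lceil1/\varepsilon\rceil.$$

This improves its estimate (5), in which $\ln n$ has the coefficient $3L-\frac12$.

## 4 CONCLUSION

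Both generalization bounds for $\mathcal H_{L,K}$ follow from one random path and one weighted union bound. The same path determines the optimal powers of $n$ and $K$ in the Lipschitz constant, and it also handles the simplified architecture of the source paper (Appendix D). The covering estimate remains exponential in $p$. As before, the data-dependent bound is useful only when the sample occupies few cells relative to its size.

## AI USE STATEMENT

An AI system produced the arguments and the text of this paper.

## REPRODUCIBILITY STATEMENT

There are no experiments. Appendices A–C contain the full proof of the main result, and Appendix B states the one imported inequality.

## REFERENCES

Anonymous. Generalization bounds for message-passing GNNs on directed graphs with edge features. Submission to ICLR, 2027.

Pablo Barceló, Egor V. Kostylev, Mikael Monet, Jorge Pérez, Juan Reutter, and Juan-Pablo Silva. The logical expressiveness of graph neural networks. In *ICLR*, 2020.

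Tristan Brugère, Zhengchao Wan, and Yusu Wang. Distances for Markov chains, and their differentiation. *arXiv:2302.08621*, 2023.

Samantha Chen, Sunhyuk Lim, Facundo Mémoli, Zhengchao Wan, and Yusu Wang. Weisfeiler-Lehman meets Gromov-Wasserstein. *arXiv:2202.02495*, 2022.

Samantha Chen, Sunhyuk Lim, Facundo Mémoli, Zhengchao Wan, and Yusu Wang. The Weisfeiler-Lehman distance: Reinterpretation and connection with GNNs. *arXiv:2302.00713*, 2023.

Ching-Yao Chuang and Stefanie Jegelka. Tree mover's distance: Bridging graph metrics and stability of graph neural networks. In *NeurIPS*, 2022.

Doron Cohen, Aryeh Kontorovich, and Geoffrey Wolfer. Learning discrete distributions with infinite support. *arXiv:2004.12680*, 2020.

Justin Gilmer, Samuel S. Schoenholz, Patrick F. Riley, Oriol Vinyals, and George E. Dahl. Neural message passing for quantum chemistry. In *ICML*, 2017.

Wassily Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58(301):13–30, 1963.

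Kenji Kawaguchi, Zhun Deng, Kyle Luh, and Jiaoyang Huang. Robustness implies generalization via data-dependent generalization bounds. In *ICML*, 2022.

Shai Shalev-Shwartz and Shai Ben-David. *Understanding Machine Learning: From Theory to Algorithms*. Cambridge University Press, 2014.

Aad W. van der Vaart and Jon A. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.

Antonis Vasileiou, Ben Finkelshtein, Floris Geerts, Ron Levie, and Christopher Morris. Covered forest: Fine-grained generalization analysis of graph neural networks. *arXiv:2412.07106*, 2024.

Huan Xu and Shie Mannor. Robustness and generalization. *Machine Learning*, 86(3):391–423, 2012.

## A FUNDAMENTALS OF THE RANDOM PATH

The Lipschitz proof uses the tree only through the following lemma.

**Lemma 10.** *In the setting of Definition 3, let $t\in[L]$. Then $n^{t+1}b_0(t)\le d_L(g,g')$. Moreover, for any vectors $y_u,y'_u$ and $z_{u,v},z'_{u,v}$ indexed by $u,v\in[n]$,*

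$$\Big\|\sum_uy_u-\sum_uy'_u\Big\|\le n\,\mathbb E\big\|y_{I_{t-1}}-y'_{J_{t-1}}\big\|,\tag{6}$$

$$\mathbb E\Big\|\sum_vz_{I_{t-1},v}-\sum_vz'_{J_{t-1},v}\Big\|\le n\,\mathbb E\big\|z_{I_{t-1},I_t}-z'_{J_{t-1},J_t}\big\|.\tag{7}$$

*Proof.* The roots are the nodes without an outgoing edge, so $\chi$ permutes them. It also maps the children of each $w$ bijectively onto those of $\chi(w)$. Hence it sends $(I_0,\dots,I_t)$, which is uniform on level $t$, to $(J_0,\dots,J_t)$. It follows that $n^{t+1}b_0(t)$ is exactly the contribution of level $t$ to (2).

The same bijections show that $I_{t-1}$ and $J_{t-1}$ are each uniform on $[n]$. They also show that, given $(I_0,\dots,I_{t-1})$, the index $J_{t-1}$ is fixed while $I_t$ and $J_t$ are each uniform. The differences of sums in (6) and (7) therefore equal

$$n\,\mathbb E\big[y_{I_{t-1}}-y'_{J_{t-1}}\big]\qquad\text{and}\qquad n\,\mathbb E\big[z_{I_{t-1},I_t}-z'_{J_{t-1},J_t}\,\big|\,I_0,\dots,I_{t-1}\big].$$

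Both claims follow from the triangle inequality. □

## B GENERALIZATION BOUNDS VIA A UNION BOUND

We use the inequality of Hoeffding (1963) in this form: for a fixed measurable $A\subseteq\mathcal Z$ and $r>0$,

$$\mathbb P\big(\hat\mu(A)-\mu(A)>r\big)\le e^{-2kr^2}.$$

**Lemma 11.** *Let $A_1,\dots,A_C$ be a fixed measurable partition of $\mathcal Z$, and put $\Delta=\sum_i\max\{\hat\mu(A_i)-\mu(A_i),0\}$.*

*(i) If a measurable $F:\mathcal Z\to[0,\zeta]$ varies by at most $\eta$ on each cell, then $\big|\int F\,d\mu-\int F\,d\hat\mu\big|\le\eta+\zeta\Delta$.*

*(ii) For $\delta\in(0,1)$, each of the following holds with probability at least $1-\delta$:*

$$2k\Delta^2\le C\ln2+\ln(1/\delta),\qquad 2k\Delta^2\le|\mathcal T_{\mathcal S}|\ln(2C)+\ln(1/\delta).$$

*Proof.* (i) On each cell, replace $F$ by its $\mu$-average over that cell. On a nonempty null cell, use any value that $F$ takes there. This preserves $\int F\,d\mu$ and changes $\int F\,d\hat\mu$ by at most $\eta$. The numbers $\hat\mu(A_i)-\mu(A_i)$ sum to zero, so the positive ones total $\Delta$ and the negative ones total $-\Delta$. The new function is constant on cells and takes values in $[0,\zeta]$, so its two integrals differ by at most $\zeta\Delta$.

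(ii) For nonempty $U\subseteq[C]$, write $A_U=\bigcup_{i\in U}A_i$, and fix weights $\pi_U>0$ with $\sum_U\pi_U\le1$. By Hoeffding's inequality and a union bound, with probability at least $1-\delta$,

$$\hat\mu(A_U)-\mu(A_U)\le\sqrt{\frac{\ln(1/\pi_U)+\ln(1/\delta)}{2k}}\qquad\text{for all nonempty }U.$$

If $\Delta=0$ there is nothing to prove. Otherwise take $U=\{i:\hat\mu(A_i)>\mu(A_i)\}$. The left side is then $\Delta$, and $U\subseteq\mathcal T_{\mathcal S}$.

The weights $\pi_U=2^{-C}$ give the first bound, and $\pi_U=(2C)^{-|U|}$ give the second. The latter sum to at most $\sum_{m\ge1}C^m(2C)^{-m}=1$, as required. □

## C PROOFS

**Lemma 4.** *For $0\le l<L$ and $s,t\in[L]$, we have $a_{l+1}(t-1)\le2nK^3(b_l(t)+n\,b_l(s))$.*

*Proof.* Write (1) as $h_u^{(l+1)}=\rho(m_u^\phi,R)$, where

$$m_u^\theta=\Big(h_u^{(l)},\sum_v\theta\big(x^{(l)}_{u,v}\big)\Big)\quad\text{for }\theta\in\{\phi,\psi\},\qquad R=\sum_j\alpha\big(m_j^\psi\big).$$

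Since $h_u^{(l)}$ is a block of $x_{u,v}^{(l)}$, inequality (7) gives

$$\mathbb E\big\|m^\theta_{I_{t-1}}-m'^{\theta}_{J_{t-1}}\big\|\le b_l(t)+nK\,b_l(t)\le2nK\,b_l(t).$$

This estimate at level $s$, together with (6), gives $\|R-R'\|\le nK\cdot2nK\,b_l(s)$. As $\rho$ is $K$-Lipschitz and $K\ge1$,

$$a_{l+1}(t-1)\le K\big(2nK\,b_l(t)+2n^2K^2\,b_l(s)\big)\le2nK^3\big(b_l(t)+n\,b_l(s)\big).\qquad\square$$

**Proposition 5.** *Every $f\in\mathcal H_{L,K}$ is $4K^4(9nK^3)^{L-1}$-Lipschitz with respect to $d_L$.*

*Proof.* For $0\le l<L$, set

$$B_l=\max_{1\le t\le L-l}n^{t+1}b_l(t).$$

By Lemma 10, $B_0\le d_L(g,g')$.

Let $1\le t\le L-l-1$ and $\beta=B_l/n^{t+1}$. Then $b_l(t)\le\beta$ and $b_l(t+1)\le\beta/n$. Lemma 4 with $s=t+1$ bounds both $a_{l+1}(t-1)$ and $a_{l+1}(t)$ by $4nK^3\beta$. The edge block of a triple is unchanged by the layer, so

$$b_{l+1}(t)\le a_{l+1}(t-1)+b_l(t)+a_{l+1}(t)\le9nK^3\beta.$$

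Thus $B_{l+1}\le9nK^3B_l$ for $0\le l\le L-2$. Finally, (6) and Lemma 4 with $s=t=1$ give

$$\|f(g)-f(g')\|\le K\,a_L(0)\le4K^4n^2\,b_{L-1}(1)=4K^4B_{L-1}\le4K^4(9nK^3)^{L-1}d_L(g,g').\qquad\square$$

**Lemma 7.** *For $r>0$, we have $\mathcal C(\mathcal G_n,d_L,r)\le q^p$, where $q=\lceil MN\sqrt{2d+d'}/r\rceil$.*

*Proof.* Cut $[-M,M]^p$ into $q^p$ equal cubes. A graph differs from the center of its cube by at most $M/q$ in each coordinate. With $\chi=\mathrm{id}$, each of the $N$ terms in (2) is then at most $M\sqrt{2d+d'}/q\le r/N$. □

**Theorem 8.** *Each of (4) and (5) holds with probability at least $1-\delta$, simultaneously for all $f\in\mathcal H_{L,K}$.*

*Proof.* Let $(g,y)$ and $(g',y')$ share a cell. Both graphs lie within $\varepsilon/(2c)$ of a common center, so $|f(g)-f(g')|\le\varepsilon$ by Proposition 5. Likewise $|y-y'|\le\varepsilon$. The continuous function $F(g,y)=\ell(f(g),y)$ therefore varies by at most $2\varepsilon$ on each cell.

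By Lemma 11(i), the generalization gap of every $f$ is at most $2\varepsilon+\zeta(f)\Delta$. Since $\Delta$ does not depend on $f$, Lemma 11(ii) completes the proof. □

**Corollary 9.** *Both bounds of the source paper hold for every learning algorithm.*

*Proof.* We may assume $\delta<1$. Apply Theorem 8 with $c=c_0\ge c_*$ and $f=\mathcal A_{\mathcal S}$. The square root in (4) is half of the required one, and $\zeta(f)\le M_\ell$. This gives the first bound. Since $|\mathcal T_{\mathcal S}|\ge1$, the square root in (5) is at most $\sqrt{|\mathcal T_{\mathcal S}|\ln(2C/\delta)/k}$. This gives the second. □

The main result is now proved. What follows is not needed for it.

**Remark 6.** *For $n\ge2$, any constant valid in Proposition 5 is at least $\frac13K^{3L+1}n^{L-1}$.*

*Proof.* Let $\eta=M(n^2K^3)^{-L}$. Give all $n^2$ edges of both $g$ and $g'$ the feature $(M,0,\dots,0)$. Give all nodes of $g$ the feature $\mathbf 0$, and all nodes of $g'$ the feature $(\eta,0,\dots,0)$. Use scalar hidden states, $\tau(z)=Kz$, and in every layer

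$$\phi=0,\qquad\psi(h,e,\tilde h)=K\min(|\tilde h_1|,|e_1|),\qquad\alpha(h,m)=Km,\qquad\rho(h,m,R)=KR,$$

where the subscript $1$ denotes the first coordinate. This network lies in $\mathcal H_{L,K}$.

After $l\ge1$ layers, all states equal $0$ on $g$ and $(n^2K^3)^l\eta\le M$ on $g'$. Hence $|f(g)-f(g')|=K^{3L+1}n^{2L}\eta$, whereas $d_L(g,g')\le\sqrt2N\eta\le3n^{L+1}\eta$. □

## D MULTI-LAYER GNNS WITH SIMPLE MESSAGE-PASSING

The source paper also considers the class $\mathcal H^*_{L,K}$ with updates

$$h_u^{(l+1)}=\rho\Big(h_u^{(l)},\sum_v\phi\big(e_{v,u},h_v^{(l)}\big)\Big).$$

The readout is as before, all maps are $K$-Lipschitz, and $\phi(\mathbf 0,\cdot)=\mathbf 0$. The associated pseudo-metric $\tilde d_L$ is (2) with the first block of every label deleted. Proposition 33 there gives the Lipschitz constant $2^{2L-1}K^{2L+1}$, which the random path also improves.

**Proposition 12.** *Every $f\in\mathcal H^*_{L,K}$ is $(2\cdot3^{L-1}K^{2L+1}/n)$-Lipschitz with respect to $\tilde d_L$.*

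*Proof.* Build the path from a minimizer for $\tilde d_L$. Inequalities (6) and (7) still hold, since their proof applies to any automorphism. For $0\le t\le L$, let $b_l(t)$ now be the expected discrepancy of the shortened labels on level $t$ after $l$ layers. Put $B_l=\max_{0\le t\le L-l}n^{t+1}b_l(t)$, so that $B_0\le\tilde d_L(g,g')$.

For $0\le t<L-l$, inequality (7) gives

$$a_{l+1}(t)\le K\big(b_l(t)+nK\,b_l(t+1)\big)\le2K^2B_l/n^{t+1}.$$

Adding the unchanged edge block yields $B_{l+1}\le3K^2B_l$. Therefore

$$\|f(g)-f(g')\|\le K\,a_L(0)\le\frac{2K^3}{n}B_{L-1}\le\frac{2K^3(3K^2)^{L-1}}{n}\,\tilde d_L(g,g').\qquad\square$$
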